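# On the Distance between Fractional Vertices of QSTAB(G) and the Theta Body

Claude

*Autonomous unpublished manuscript*

**Abstract** Fujie and Tamura showed that no non-integral vertex of the clique relaxation QSTAB(G) belongs to the theta body TH(G). We prove that the smallest $\ell_1$-distance between such a vertex and TH(G), over all graphs on $n$ vertices, is $2^{-\Theta(n)}$. The lower bound improves the estimate $n^{-O(n)}$ that follows from their proof. The upper bound holds already for the vertex $(1/3,\dots,1/3)$ and for graphs of bounded degree and bounded treewidth.

## 1. Introduction

Let $G=(V,E)$ be a simple graph with $n$ vertices. We write $e^S$ for the incidence vector of $S\subseteq V$, $\mathbf 1$ for the all-ones vector, and $x(S)$ for $\sum_{i\in S}x_i$. The polytope $\mathrm{STAB}(G)$ is the convex hull of the incidence vectors of the stable sets. We consider two of its relaxations,

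$$\mathrm{QSTAB}(G)=\{x\in\mathbb R^V \mid x\ge 0,\ \ x(C)\le 1 \text{ for every clique } C\}$$

and the *theta body* of Grötschel, Lovász and Schrijver [5]. In the form given in [8], the latter is

$$\mathrm{TH}(G)=\left\{x\in\mathbb R^V \;\middle|\; \begin{array}{l}\text{there is a symmetric } X \text{ with } X-xx^{\mathrm T}\succeq O,\\ X_{ii}=x_i\ \ (i\in V),\quad X_{ij}=0\ \ (ij\in E)\end{array}\right\}. \tag{1}$$

We have $\mathrm{STAB}(G)\subseteq \mathrm{TH}(G)\subseteq \mathrm{QSTAB}(G)$ [5].

Let $\mathcal W(G)$ be the cone of positive semidefinite matrices $M$ such that $M_{ij}=0$ for all distinct nonadjacent $i,j$. Put $f(M,x)=x^{\mathrm T}Mx-\sum_i M_{ii}x_i$. Fujie and Tamura proved the following two theorems. See Shepherd [10] for related arguments.

**Theorem 1.1 ([3, Theorem 1.5])** *A point $x$ lies in $\mathrm{TH}(G)$ if and only if $f(M,x)\le 0$ for all $M\in\mathcal W(G)$.* ■

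**Theorem 1.2 ([3, Theorem 1.6])** *No non-integral vertex of $\mathrm{QSTAB}(G)$ lies in $\mathrm{TH}(G)$.* ■

This paper asks how far Theorem 1.2 can be strengthened. For $n\ge5$, let $\delta(n)$ be the minimum of $\|x-\widehat x\|_1$ over all graphs $G$ on $n$ vertices, all non-integral vertices $\widehat x$ of $\mathrm{QSTAB}(G)$, and all $x\in \mathrm{TH}(G)$.

The proof in [3] separates $\widehat x$ by perturbing $A^{\mathrm T}A$, where $A$ is a nonsingular $0/1$ matrix of constraints tight at $\widehat x$. The size of the perturbation is governed by the least eigenvalue of $A^{\mathrm T}A$, and Hadamard's inequality then yields $\delta(n)\ge n^{-O(n)}$. For general $0/1$ matrices, this eigenvalue can indeed be $n^{-\Omega(n)}$ [1]. In the other direction, odd holes give $\delta(n)=O(1/n)$. We know of no earlier example with a superpolynomially small distance.

Our main result determines the order of $\log\delta(n)$. Logarithms are to base 2.

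**Theorem 1.3** *For all sufficiently large $n$,*
$$2^{-4n-O(\log^2 n)}\ \le\ \delta(n)\ \le\ 2^{-n/2200}.$$ ■

We prove the lower bound for a wider class of points. Given a nonnegative $\widehat x\in\mathbb R^V$, call a clique $C$ *tight* if $\widehat x(C)\in\{0,1\}$. We say that $\widehat x$ is *determined by cliques* if the incidence vectors of the tight cliques span $\mathbb R^V$. Every vertex of $\mathrm{QSTAB}(G)$ has this property, because a single vertex of $G$ forms a clique.

**Theorem 1.4** *Let $\widehat x\ge0$ be non-integral and determined by cliques. Then every $x\in\mathrm{TH}(G)$ satisfies*
$$\|x-\widehat x\|_1>\frac{16^{-n}}{2n\,(6n^2)^{\lceil\log n\rceil}}.$$ ■

The upper bound comes from the following family of graphs.

**Theorem 1.5** *For every integer $r\ge15$ there is a graph $G_r$ on $2160r+420$ vertices such that*

(i) *$G_r$ has clique number 3, maximum degree at most 780, and treewidth at most 179;*

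(ii) *$\frac13\mathbf 1$ is a vertex of $\mathrm{QSTAB}(G_r)$;*

(iii) *$(3+2^{14-r})^{-1}\mathbf 1\in\mathrm{TH}(G_r)$.* ■

Theorem 1.3 is obtained as follows. Its lower bound is contained in Theorem 1.4. For the upper bound, take $r=\lfloor (n-420)/2160\rfloor$ and add isolated vertices to $G_r$ until there are $n$ vertices. Extend the points in (ii) and (iii) by zeros. The first remains a vertex of QSTAB, and the second remains in TH by (1). Their distance is at most $2^{14-r}n/9=O(n2^{-n/2160})$, which is below $2^{-n/2200}$ for large $n$. We have not tried to optimize the constants.

The next observation shows that exponentially small distances do not occur for the stable set polytope itself. It also shows that the clique number in Theorem 1.5 cannot be lowered.

**Proposition 1.6** *Let $\widehat x$ be a non-integral vertex of $\mathrm{QSTAB}(G)$. Then $\|x-\widehat x\|_1\ge 1/n$ for every $x\in\mathrm{STAB}(G)$. If $G$ is triangle-free, the same holds for every $x\in\mathrm{TH}(G)$.* ■

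Our results also measure how much the theta function can violate a facet of the stable set polytope. Put $\vartheta(H,a)=\max\{a^{\mathrm T}y\mid y\in \mathrm{TH}(H)\}$.

**Corollary 1.7**

(i) *Let $H$ have $n$ vertices. If $a^{\mathrm T}y\le1$ defines a facet of $\mathrm{STAB}(H)$ and is not a clique constraint, then $\vartheta(H,a)\ge 1+2^{-4n-O(\log^2n)}$.*

(ii) *If $H$ is the complement of $G_r$, then $\mathbf 1^{\mathrm T}y\le3$ defines a facet of $\mathrm{STAB}(H)$, and $3<\vartheta(H,\mathbf 1)\le 3+2^{14-r}$.*

(iii) *Every integral $M\in\mathcal W(G_r)$ with $f(M,\frac13\mathbf 1)>0$ has $\operatorname{tr}M\ge2^{r-14}$.* ■

Theorem 1.4 is proved in Section 2 and Theorem 1.5 in Section 3. Section 4 contains the two remaining proofs.

A similar question has been raised in quantum information theory. Ramanathan, Tuziemski, Horodecki and Horodecki [9] used the method of [3] to show that no non-local vertex of a no-signaling polytope has a quantum realization. They asked how close the quantum set can come to such a vertex, and proposed bounding the least eigenvalue mentioned above. Bounds for special Bell scenarios were given by de Vicente [2].

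As explained in [9], a no-signaling polytope is defined by nonnegativity and by clique equations of a graph $G$ on the $N$ input–output events. Its non-local vertices are non-integral, and the quantum set is contained in $\mathrm{TH}(G)$. Theorem 1.4 therefore bounds the $\ell_1$-distance below by $2^{-4N-O(\log^2N)}$ in every Bell scenario. We do not claim that this is sharp for Bell scenarios, since the graphs $G_r$ are not constructed from them.

## 2. Proof of Theorem 1.4

Hadamard's inequality loses a factor $n^{\Theta(n)}$ only when the tight cliques are large. However, a large clique on which $x$ is not too small forces many eigenvalues of $X-xx^{\mathrm T}$ away from zero. We balance these two effects at a sequence of scales.

Throughout this section, $\widehat x$ and $x$ are as in Theorem 1.4, and $d=\|x-\widehat x\|_1$. Take $X$ as in (1) and put $Y=X-xx^{\mathrm T}\succeq O$. For a vector $v$ supported on a clique, (1) gives

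$$v^{\mathrm T}Yv=\sum_i x_iv_i^2-(x^{\mathrm T}v)^2. \tag{2}$$

Every clique $C$ has $0\le x(C)\le1$, and hence

$$(e^C)^{\mathrm T}Ye^C=x(C)(1-x(C))\le\min\{x(C),\,1-x(C)\}. \tag{3}$$

**Lemma 2.1** *There is an edge $ij$ with $\widehat x_i,\widehat x_j\ge1/n$.*

**Proof.** Otherwise $S=\{i\mid \widehat x_i\ge1/n\}$ is stable. A clique with $\widehat x(C)=0$ misses $S$. A clique with $\widehat x(C)=1$ meets $S$, necessarily in exactly one vertex. Thus $e^S(C)=\widehat x(C)$ for every tight clique $C$. Since $\widehat x$ is determined by cliques, we get $\widehat x=e^S$, contrary to non-integrality. ■

**Lemma 2.2** *Let $K$ be a clique with $q+1\ge2$ vertices such that $x_i\ge\beta>0$ for all $i\in K$. Let $\tau>0$ satisfy $\tau\ge d$. Suppose that every clique contained in $U=\{i\mid x_i>\tau\}$ has at most $\rho$ vertices, where $\rho\ge1$. Then*
$$\tau>\frac{\beta\,\rho^{-n/q}}{6n^2}.$$

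**Proof.** The claim is clear if $\tau\ge\beta$, so we may assume $K\subseteq U$. Let $Y_U$ be the principal submatrix of $Y$ indexed by $U$, and put
$$Z=I+\frac{Y_U}{2n^2\tau}.$$
We estimate $\det Z$ from both sides.

The vectors $e^{C\cap U}$, for tight cliques $C$, span $\mathbb R^U$. Choose $|U|$ linearly independent ones as the rows of a matrix $B$. Since $B$ is integral and nonsingular, $|\det B|\ge1$.

For a tight clique $C$, the number $x(C\cap U)$ differs from $\widehat x(C)\in\{0,1\}$ by at most $d+n\tau\le2n\tau$. By (3), applied to $C\cap U$, each diagonal entry of $BY_UB^{\mathrm T}$ is at most $2n\tau$. Each diagonal entry of $BZB^{\mathrm T}$ is therefore at most $\rho+1/n$. Hadamard's inequality for positive definite matrices gives

$$\det Z\le\det(BZB^{\mathrm T})\le(\rho+1/n)^n<3\rho^n. \tag{4}$$

The vectors supported on $K$ and orthogonal to $x$ form a space of dimension $q$. On this space, $v^{\mathrm T}Yv\ge\beta\|v\|^2$ by (2). By the Courant–Fischer theorem, at least $q$ eigenvalues of $Y_U$ are at least $\beta$. The others are nonnegative, so

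$$\det Z\ge\left(\frac{\beta}{2n^2\tau}\right)^q. \tag{5}$$

Combining (4) and (5), we obtain $\beta/(2n^2\tau)<3\rho^{n/q}$. ■

**Proof of Theorem 1.4.** Let $J=\lceil\log n\rceil$, and define a decreasing sequence by
$$\beta_0=\frac1{2n},\qquad \beta_{j+1}=\frac{\beta_j\,2^{-(j+1)n/2^j}}{6n^2}\qquad(0\le j<J).$$
Suppose that $d\le\beta_J$. We show by induction that, for $j=0,\dots,J$, there is a clique with $2^j+1$ vertices on which $x_i\ge\beta_j$.

For $j=0$, this follows from Lemma 2.1 and $d\le1/(2n)$. Assume that it holds for some $j<J$ and fails for $j+1$. Then Lemma 2.2 applies with
$$q=2^j,\qquad \beta=\beta_j,\qquad \tau=\beta_{j+1},\qquad \rho=2^{j+1}.$$
Its conclusion reads $\beta_{j+1}>\beta_{j+1}$, which is absurd. This completes the induction.

For $j=J$ we obtain a clique with more than $n$ vertices, a contradiction. Hence $d>\beta_J$. Since $\sum_{j\ge0}(j+1)/2^j=4$, we have $\beta_J\ge 16^{-n}(2n)^{-1}(6n^2)^{-J}$. ■

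## 3. Graphs Built from the Root System $D_6$

We arrange copies of a fixed graph along six cycles. Within each copy, the homogeneous triangle equations have a six-dimensional solution space. Passing to the next copy applies a reflection to this space, so going around a cycle applies an orthogonal matrix.

We choose the six resulting matrices so that they have no common nonzero fixed vector. This makes $\frac13\mathbf 1$ a vertex. We also choose them exponentially close to the identity. This gives an almost exact vector 3-coloring in the sense of Karger, Motwani and Sudan [6], and hence a nearby point of the theta body.

Let $e_1,\dots,e_6$ be the standard basis of $\mathbb R^6$, and let
$$\Phi=\{\pm e_i\pm e_j\mid 1\le i<j\le6\}.$$
Its 60 elements are called *roots*. A *triple* is a set of three roots whose sum is zero. Distinct members of a triple have inner product $-1$, and every root belongs to a triple.

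**Lemma 3.1** *If $\varphi:\Phi\to\mathbb R$ sums to zero on every triple, then there is $\xi\in\mathbb R^6$ with $\varphi(a)=\xi^{\mathrm T}a$ for all $a\in\Phi$.*

**Proof.** The function $\psi(a)=\varphi(a)+\varphi(-a)$ also sums to zero on every triple. Let $u_1,\dots,u_5$ be signed standard basis vectors on five different axes. Put $\psi_{ij}=\psi_{ji}=\psi(u_i-u_j)$. For distinct $i,j,k$ we have
$$\psi_{ij}+\psi_{jk}+\psi_{ki}=0.$$
The sum of all ten such equations gives $\sum_{i<j}\psi_{ij}=0$. The sum of those for $\{1,2,3\}$, $\{1,2,4\}$, $\{1,2,5\}$ and $\{3,4,5\}$ gives $2\psi_{12}+\sum_{i<j}\psi_{ij}=0$. Hence $\psi_{12}=0$.

Every root has the form $u_1-u_2$, so $\varphi$ is odd. Consequently $\varphi(a+b)=\varphi(a)+\varphi(b)$ whenever $a$, $b$ and $a+b$ are roots.

After subtracting a linear function, we may assume that $\varphi$ vanishes on the basis formed by $e_1+e_2$ and $e_1-e_j$ $(2\le j\le6)$. By oddness and additivity, $\varphi$ then vanishes successively on

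- all roots $e_i-e_j$;
- the roots $e_1+e_j=(e_1+e_2)+(e_j-e_2)$ with $j\ge3$;
- the roots $e_i+e_j=(e_1+e_j)+(e_i-e_1)$ with $2\le i<j$.

These roots and their negatives exhaust $\Phi$. ■

Let $\Sigma$ be the set of reflections
$$\sigma_h=I-\tfrac12hh^{\mathrm T},$$
where $h\in\{0,\pm1\}^6$ has exactly four nonzero entries. Each $\sigma_h$ is symmetric and orthogonal.

**Lemma 3.2** *For each $\sigma\in\Sigma$, the roots $b$ with $\sigma b\in\Phi$ span $\mathbb R^6$.*

**Proof.** Let $\sigma=\sigma_h$. A root whose support is disjoint from that of $h$ is fixed by $\sigma$. If the support of a root $b$ is contained in that of $h$, then $h^{\mathrm T}b\in\{0,\pm2\}$. In this case $\sigma b$ is either $b$ or $b\mp h$, and is again a root. The roots of these two kinds span $\mathbb R^6$. ■

The next lemma uses two familiar devices. One is a divisibility argument for the freeness of a group of orthogonal matrices, as in Świerczkowski [11]. The other is the pigeonhole principle, which produces words close to the identity in such a group; see [4] for the related Diophantine theory. For matrices, $\|\cdot\|$ denotes the operator norm.

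**Lemma 3.3** *Let $r\ge1$ and $m=6r+2$. There are matrices $R_1,\dots,R_6$, each a product of $m$ elements of $\Sigma$, such that*

(i) *$\|R_j-I\|\le19\cdot2^{-r}$ for all $j$;*

(ii) *if $R_j^{\mathrm T}\xi=\xi$ for all $j$, then $\xi=0$.*

**Proof.** Put
$$h_1=(0,1,1,1,1,0)^{\mathrm T},\quad h_2=(1,0,1,1,1,0)^{\mathrm T},\quad h_3=(1,1,0,1,1,0)^{\mathrm T},$$
and $\sigma_i=\sigma_{h_i}$. Note that $h_i^{\mathrm T}h_j=3$ for $i\ne j$. Call a word $\sigma_{i_1}\cdots\sigma_{i_\ell}$ *reduced* if consecutive indices differ. For a reduced word with $\ell\ge1$,
$$2^\ell\sigma_{i_1}\cdots\sigma_{i_\ell}=\prod_{s=1}^{\ell}\left(2I-h_{i_s}h_{i_s}^{\mathrm T}\right)\equiv3^{\ell-1}h_{i_1}h_{i_\ell}^{\mathrm T}\pmod2.$$
The right-hand side has an odd entry, so the word is not the identity. It follows that distinct reduced words give distinct matrices. In particular, the reduced words of length $3r+1$ give $3\cdot2^{3r}$ different matrices.

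All these matrices preserve the three-dimensional space $L=\operatorname{span}\{h_1,h_2,h_3\}$ and fix $L^\perp$ pointwise. An orthogonal map of $L$ is described by a sign and three Euler angles in $[0,2\pi)$. Divide the range of each angle into $2^r$ equal intervals. This produces $2\cdot2^{3r}$ classes, and two maps in the same class are at distance at most $6\pi\,2^{-r}$.

Some class contains two of our matrices, say $S\ne T$. Then $R=S^{-1}T$ is a product of $m$ elements of $\Sigma$, and
$$0<\|R-I\|\le19\cdot2^{-r}.$$

Let $Q$ run over the signed permutation matrices. Since $Q\sigma_hQ^{\mathrm T}=\sigma_{Qh}$, each $QRQ^{\mathrm T}$ is also a product of $m$ elements of $\Sigma$, and it satisfies (i). The column spaces of the matrices $QRQ^{\mathrm T}-I$ together span a nonzero subspace invariant under all signed permutations. The only such subspace is $\mathbb R^6$.

We can thus choose six conjugates $R_1,\dots,R_6$, with repetitions allowed, such that the column spaces of the $R_j-I$ together span $\mathbb R^6$. A vector $\xi$ as in (ii) is orthogonal to all these column spaces, so it is zero. ■

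We now define $G_r$. Fix $r\ge15$ and matrices as in Lemma 3.3, and write
$$R_j=\sigma_{j,1}\cdots\sigma_{j,m}\qquad(\sigma_{j,\ell}\in\Sigma).$$
Take six cycles of length $m$ that share one node $o$ and are otherwise disjoint. Denote the nodes of the $j$th cycle by
$$o=t_{j,0},\ t_{j,1},\ \dots,\ t_{j,m-1},\ t_{j,m}=o.$$
There are $1+6(m-1)=36r+7$ nodes in all. The vertices of $G_r$ are the pairs $(t,a)$, where $t$ is a node and $a\in\Phi$. Their number is $2160r+420$. The edges are of two kinds:

$$(t,a)\sim(t,b)\iff a^{\mathrm T}b=-1, \tag{6}$$

$$(t_{j,\ell-1},a)\sim(t_{j,\ell},b)\iff a^{\mathrm T}\sigma_{j,\ell}\,b=-1\qquad(1\le j\le 6,\ 1\le\ell\le m). \tag{7}$$

We call the 60 vertices over a node its *layer*.

**Lemma 3.4** *The incidence vectors of the triangles of $G_r$ span $\mathbb R^{V(G_r)}$.*

**Proof.** Let $y$ sum to zero on every triangle. We must show that $y=0$. By (6), every triple forms a triangle in every layer. Lemma 3.1 therefore gives vectors $\xi_t$ with $y(t,a)=\xi_t^{\mathrm T}a$.

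Consider $s=t_{j,\ell-1}$, $t=t_{j,\ell}$ and $\sigma=\sigma_{j,\ell}$. Let $b$ be a root with $\sigma b\in\Phi$, and choose a triple $\{\sigma b,a,a'\}$. By (6) and (7), the vertices $(t,b)$, $(s,a)$, $(s,a')$ form a triangle. Hence
$$\xi_t^{\mathrm T}b=-\xi_s^{\mathrm T}(a+a')=\xi_s^{\mathrm T}\sigma b.$$
By Lemma 3.2, this implies $\xi_t=\sigma\xi_s$.

Going around the $j$th cycle, we obtain
$$\xi_o=\sigma_{j,m}\cdots\sigma_{j,1}\xi_o=R_j^{\mathrm T}\xi_o.$$
Lemma 3.3 (ii) gives $\xi_o=0$. The relations $\xi_t=\sigma\xi_s$ then show that every $\xi_t$ is zero. ■

**Lemma 3.5** *Every $M\in\mathcal W(G_r)$ satisfies $\mathbf 1^{\mathrm T}M\mathbf 1\le(3+2^{14-r})\operatorname{tr}M$.*

**Proof.** Put $\eta=19\cdot2^{-r}$. To the vertex $u=(t_{j,\ell},a)$, where $0\le\ell<m$, assign the vector
$$p_u=\sigma_{j,1}\cdots\sigma_{j,\ell}\,a.$$
In particular $p_{(o,a)}=a$, and $\|p_u\|^2=2$ for all $u$. Since the reflections are orthogonal, $p_u^{\mathrm T}p_v=-1$ for every edge in (6) and for every edge in (7) with $\ell<m$.

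Call the edges in (7) with $\ell=m$ *closing edges*. Such an edge joins $u=(t_{j,m-1},a)$ to $v=(o,b)$, and $p_u^{\mathrm T}R_jb=a^{\mathrm T}\sigma_{j,m}b=-1$. Hence
$$|p_u^{\mathrm T}p_v+1|=|p_u^{\mathrm T}(I-R_j)b|\le2\eta.$$
Each vertex meets at most $6\cdot60=360$ closing edges.

Let $M\in\mathcal W(G_r)$. It vanishes on distinct nonadjacent pairs, and positive semidefiniteness gives $2|M_{uv}|\le M_{uu}+M_{vv}$. In the following computation, the sum over closing edges counts each edge once:

$$\begin{aligned}
0\le\sum_{u,v}M_{uv}\,p_u^{\mathrm T}p_v
&=2\operatorname{tr}M-\sum_{u\ne v}M_{uv}+2\sum_{uv\text{ closing}}M_{uv}\,(p_u^{\mathrm T}p_v+1)\\
&\le3\operatorname{tr}M-\mathbf 1^{\mathrm T}M\mathbf 1+2\eta\sum_{uv\text{ closing}}(M_{uu}+M_{vv})\\
&\le(3+720\eta)\operatorname{tr}M-\mathbf 1^{\mathrm T}M\mathbf 1.
\end{aligned}$$

Finally, $720\eta=13680\cdot2^{-r}<2^{14-r}$. ■

**Proof of Theorem 1.5.** Put $\lambda=(3+2^{14-r})^{-1}$. For $M\in\mathcal W(G_r)$, Lemma 3.5 gives
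$$f(M,\lambda\mathbf 1)=\lambda\left(\lambda\,\mathbf 1^{\mathrm T}M\mathbf 1-\operatorname{tr}M\right)\le0.$$
Thus (iii) follows from Theorem 1.1.

Since $\lambda>1/4$ and $\lambda\mathbf 1\in\mathrm{QSTAB}(G_r)$, no clique has four vertices. Hence the clique number is 3 and $\frac13\mathbf 1\in\mathrm{QSTAB}(G_r)$. All triangle constraints are tight at this point, so Lemma 3.4 proves (ii).

The neighbors of any vertex lie in at most 13 layers, so its degree is at most 780. For the treewidth, take the bags formed by the layers of $o$, $t_{j,\ell}$ and $t_{j,\ell+1}$, for $1\le j\le6$ and $1\le\ell\le m-2$. In lexicographic order of $(j,\ell)$, they form a path decomposition with 180 vertices in each bag. This proves (i). ■

## 4. Proofs of Proposition 1.6 and Corollary 1.7

**Proof of Proposition 1.6.** Choose tight cliques $C_1,\dots,C_n$ with linearly independent incidence vectors, and put
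$$g(x)=\sum_{k=1}^n|x(C_k)-\widehat x(C_k)|.$$
This function is affine on $\mathrm{QSTAB}(G)$, because $0\le x(C_k)\le1$ there and $\widehat x(C_k)\in\{0,1\}$. At the incidence vector of a stable set, $g$ is an integer, and it is nonzero because $\widehat x$ is non-integral. Therefore $1\le g(x)\le n\|x-\widehat x\|_1$ on $\mathrm{STAB}(G)$.

Now let $G$ be triangle-free, and put $F=\{i\mid0<\widehat x_i<1\}\neq\emptyset$. Every tight clique meeting $F$ is an edge inside $F$. The incidence vectors of these edges span $\mathbb R^F$, so the edges do not form a bipartite graph on $F$. They thus contain an odd cycle, say of length $\ell$, and $\widehat x=1/2$ on its vertices.

By (1), the restriction of any $x\in\mathrm{TH}(G)$ to this cycle lies in the theta body of the cycle. By Lovász [7], the theta number of the cycle is $\ell\cos(\pi/\ell)/(1+\cos(\pi/\ell))$. Hence
$$\|x-\widehat x\|_1\ge\frac\ell2-\frac{\ell\cos(\pi/\ell)}{1+\cos(\pi/\ell)}=\frac\ell2\tan^2\frac{\pi}{2\ell}\ge\frac{\pi^2}{8\ell}>\frac1n.$$ ■

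**Proof of Corollary 1.7.** We use the following duality theorem from [5]. If $G$ and $H$ are complementary graphs, then

$$\mathrm{TH}(G)=\{x\ge0\mid\vartheta(H,x)\le1\}. \tag{8}$$

(i) Let $G$ be the complement of $H$. We have $a\ge0$: if $a_i<0$, the facet would lie in the hyperplane $y_i=0$ as well as in $a^{\mathrm T}y=1$.

The stable sets of $H$ are the cliques of $G$, so $a\in\mathrm{QSTAB}(G)$. The facet contains $n$ linearly independent incidence vectors, so $a$ is a vertex of $\mathrm{QSTAB}(G)$. It is non-integral, since otherwise $a^{\mathrm T}y\le1$ would be a clique constraint of $H$.

Put $t=\vartheta(H,a)\ge1$. By (8), $a/t\in\mathrm{TH}(G)$. Since $\|a-a/t\|_1\le n(t-1)$, the claim follows from Theorem 1.4.

(ii) The inequality is valid because $G_r$ has clique number 3, and it defines a facet by Lemma 3.4. By Theorem 1.2, $\frac13\mathbf 1\notin\mathrm{TH}(G_r)$, so (8) gives $\vartheta(H,\mathbf 1)>3$. The upper bound follows from (8) and Theorem 1.5 (iii).

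(iii) The number $9f(M,\frac13\mathbf 1)=\mathbf 1^{\mathrm T}M\mathbf 1-3\operatorname{tr}M$ is a positive integer. By Lemma 3.5, it is at most $2^{14-r}\operatorname{tr}M$. ■
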